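# The Hopcount Formula for Information Degradation in Gossip Networks: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maranzatto, Srivastava and Ulukus state that the quality of the packet at a gossiping node is distributed as a Markov chain run for a first-passage hopcount. We show that this is false in their model, where a node rejects a packet exactly as fresh as its own. It fails on two nodes with version numbers, and on four nodes with timestamps. We change only the rule for such ties, which affects no node's age, and give a short self-contained proof of the formula for every finite connected network, all positive rates, every chain and every time. Under the original tie rule, the same method works if the source never changes version. Under the original rule and rates, with timestamps, we also prove the formula on trees and complete graphs, and up to an exponentially small error on rings.

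## I. Introduction

How many times has the packet held by a gossiping node been relayed? If each relay can damage a packet, this number determines the quality of the node's information. The main theorem of Maranzatto, Srivastava and Ulukus [1, Theorem 1] identifies it, in distribution, with the number of edges on a shortest path in first-passage percolation. We call this the *hopcount formula* and state it in Section II.

Yates [2] computed mean ages in Poisson gossip networks by a recursion over sets of nodes. Maranzatto and Michelen [3] showed that the age is distributed as a truncated passage time. They reverse time, run Dijkstra's algorithm, and apply the strong Markov property at each step. Maranzatto and Ulukus [4] derived moment recursions from that identity, and Tekez, Bastopcu and Gezici [5] studied packet accuracy for a Markov source. The only argument for the hopcount formula that we know is the one in [1]. It combines the theorem of [3], an analysis of a growing random ball, and the assertion that the packet sent along the backward shortest path survives.

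That assertion fails when ties are rejected. Suppose the transmissions $n_0\to3$, $3\to1$, $3\to2$, $2\to1$ occur in this order, where $n_0$ is the source. Looking backward from node 1 selects the route through node 2, but node 1 keeps the copy it received directly from node 3. This is the distinction between *hindmost* and *foremost* paths in temporal graphs [6]. We show that the two hopcounts can differ even in distribution. **The theorem of [1] therefore cannot be proved as stated.**

This paper has two parts. In Section III we prove the formula in the full range of networks, chains and times claimed in [1], under a corrected tie rule. Time reversal and the choice of edge weights come from [3]. The simplification is to replace clocks by delays one edge at a time, in the spirit of Lindeberg's replacement method [7]. This needs no exploration process, stopping time or prior theorem on age. Its probabilistic input is that the wait from a fixed time to the next Poisson point is exponential. In Section IV, which the short proof does not use, we give the counterexamples and the further cases in which the original rule suffices.

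## II. System Model and Preliminaries

### A. Age and Quality of Information

Let $G$ be a finite connected graph on $n$ nodes, and let $n_0$ be an additional source. The *links* are both orientations of each edge of $G$, together with $n_0\to v$ for every node $v$. Each link $u\to v$ has an independent Poisson clock of positive rate. The *standard rates*, used in [1], are $\lambda/\deg(u)$ for $u\ne n_0$ and $\lambda/n$ for $u=n_0$. When the clock rings, $u$ offers $v$ a copy of its packet, if it has one. We ignore null events such as simultaneous rings.

Every packet has a *stamp*. In the *version model*, the formal model of [1], the stamp is a version number. Versions are born at the source at time $0$ and at the points of an independent Poisson process of rate $\lambda_e\ge0$. In the *timestamp model*, used in the proof in [1], the stamp is the time at which the packet left the source. Nodes start empty, with stamp $-\infty$.

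A node accepts a larger stamp and refuses a smaller one. For equal stamps we consider two rules.

- **Rejection rule.** The node keeps its packet. This is the rule of [1].
- **Log rule.** A packet carries the *log* $(t_1,\dots,t_m)$ of its hop times, including the hop being attempted. The node keeps the packet for which $(t_1,\dots,t_m,\infty)$ is lexicographically larger.

Thus the log rule prefers the packet that was sent later at the first hop where the logs differ, and a log beats its own extensions. Both rules give the same stamps, hence the same ages, at all times. Packets annotated with their routes appear, for another purpose, in [8].

Let $M$ be a transition matrix on $\{0,\dots,k-1\}$. The source has quality $0$, and each hop applies one step of $M$ with fresh randomness. Write $S_i(t)$ for the quality of the packet at node $i$ at time $t$, and $h_i(t)$ for its number of hops. For an empty node, put $S_i(t)=-1$ and $h_i(t)=\infty$.

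Two conventions need comment. The displayed acceptance inequality in [1] is reversed relative to the accompanying text, and we follow the text. We also count the source hop, as the theorem in [1] does. If that hop is noiseless, subtract one from every exponent of $M$ below.

### B. Percolation and Hopcount

Form $G'$ by reversing every link and giving it an independent exponential weight with the rate of its clock. Paths have no repeated vertices, while walks may. Let $T(i,v)$ be the least weight of a path from $i$ to $v$ in $G'$. The minimizing path, or *geodesic*, is almost surely unique, and $H(i,v)$ denotes its number of edges. Abbreviate $T=T(i,n_0)$ and $H=H(i,n_0)$. The hopcount formula is

$$
\mathbb P[S_i(t)=-1]=\mathbb P[T>t],\qquad
\mathbb P[S_i(t)=a]=\mathbb E\big[M^{H}(0,a)\,\mathbf 1_{\{T\le t\}}\big]\quad(0\le a<k). \tag{1}
$$

**Theorem 1.** *For every finite connected $G$, all positive link rates, every $M$, every node $i$ and every $t\ge0$, formula (1) holds*

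*(a) under the log rule, both in the timestamp model and in the version model with any $\lambda_e\ge0$;*

*(b) under the rejection rule, in the version model with $\lambda_e=0$.*

Acceptance never depends on quality. Given all rings and births, a nonempty node therefore has quality distributed as $M^{h_i(t)}(0,\cdot)$. So (1) follows from

$$
h_i(t)\overset{d}{=}\begin{cases}H,&T\le t,\\ \infty,&T>t.\end{cases} \tag{2}
$$

## III. Proof of Theorem 1

Consider a finite directed graph in which every vertex is reachable from a root $o$. Give each edge $e$ a nondecreasing map $f_e:[0,\infty)\to[0,\infty)$ with $f_e(s)>s$. The *value* of a walk $(e_1,\dots,e_m)$ from $o$ is $f_{e_m}\circ\dots\circ f_{e_1}(0)$. Let $d(v)$ be the least value of a path from $o$ to $v$. Deleting a closed subwalk cannot increase the value, so $d(v)$ is also the minimum over walks. We first recall the classical equation for time-dependent shortest paths [9].

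**Lemma 1.** *The function $d$ is the only solution in $[0,\infty)$ of*

$$
d(o)=0,\qquad d(v)=\min_{e=(u,v)}f_e(d(u))\quad(v\ne o). \tag{3}
$$

**Proof.** Splitting off the last edge of a walk gives (3). Conversely, by monotonicity, any solution is at most the value of every path to $v$. Following minimizing edges backward from $v$ strictly decreases the solution, so it leads to $o$ and produces a path attaining equality. ∎

Call $e=(u,v)$ *tight* if $d(v)=f_e(d(u))$.

**Lemma 2.** *Give the edges independent Poisson processes of rates $w_e>0$, and let $f_e(s)$ be the first point on $e$ strictly after $s$. Then the waits*

$$\tau_e=f_e(d(u))-d(u),\qquad e=(u,v),$$

*are independent exponentials of rates $w_e$. For these weights, $d(v)$ is the passage time from $o$ to $v$, and any walk of tight edges from $o$ is a geodesic.*

**Proof.** Go through the edges in any fixed order, replacing $f_e$ by the map $s\mapsto s+\tau_e$. The two maps agree at $d(u)$, so by Lemma 1 no replacement changes $d$.

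Suppose the current maps are independent, as they are initially, and $e=(u,v)$ is next. A path ending at $u$ does not use $e$, so $d(u)$ is determined by the other current maps. Given those maps, $\tau_e$ is the wait from a fixed time to the next point on $e$. It is therefore exponential of rate $w_e$ and independent of them. Thus the replacement preserves independence.

At the end, the $\tau_e$ are independent and the value of a path is its weight. Along a tight walk from $o$ to $v$, the function $d$ strictly increases and the weights telescope to $d(v)$. ∎

**Proof of Theorem 1.** (a) A *journey* is a walk along links together with an increasing sequence of ring times, one for each step. Its log is that sequence.

Each node holds the greatest log among the journeys that have reached it from the source since time $0$. Indeed, stamps are nondecreasing in the first log entry, so a node always keeps the greater log. Appending the current time preserves the order of two logs, because that time exceeds all their entries. The claim follows by induction over the rings.

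Extend the clocks to negative times. Regard a ring of $v\to u$ at time $t-r$ as a point $r>0$ on the reversed edge $(u,v)$. Apply Lemma 2 with root $i$, and use its waits as the weights of $G'$. By the definition of $d$, the latest departure of a journey from $v\ne i$ that reaches $i$ before $t$ is at time $t-d(v)$. In particular, $i$ is empty exactly when $T=d(n_0)>t$.

Otherwise, consider the journey of the stored packet. It visits $i$ only at its end, since a log beats its extensions. It leaves each of its other vertices $v$ at time $t-d(v)$, since substituting a later departure for the rest of the journey would increase the log. Hence, for each of its links $v\to u$, the number $d(v)$ is a point on $(u,v)$ after $d(u)$. By (3) it is the first such point, so $(u,v)$ is tight. The reversed route is therefore the geodesic, and $h_i(t)=H$. This proves (2).

(b) Each node keeps its first packet. The first reception times solve (3) for the forward clocks with root $n_0$, and first packets arrive along tight edges. By Lemma 2, the packet at $i$ follows the geodesic from $n_0$ and arrives at the passage time. Reversing all edges gives (2). ∎

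## IV. Rejecting Ties: Counterexamples, $K_n$ and $C_n$

Throughout this section we use the rejection rule and the standard rates. By rescaling time we take $\lambda=1$.

**Theorem 2.** *Under the rejection rule and standard rates with $\lambda=1$, formula (1) fails for the chain $a\mapsto\min\{a+1,4\}$ at node $i=1$ in both of the following cases.*

*(a) In the version model on $K_2$ with any $\lambda_e>0$, we have $\mathbb P[H=2]=1/3$, but*

$$
\lim_{t\to\infty}\mathbb P[h_1(t)=2]=\frac13-\frac{\lambda_e}{3(1+\lambda_e)(3+2\lambda_e)}.
$$

*(b) In the timestamp model on the triangle $\{1,2,3\}$ with a fourth node attached to $3$, we have $\mathbb P[h_1(t)=4]\ne\mathbb P[H=4,\,T\le t]$ for all sufficiently large $t$.*

**Theorem 3.** *In the timestamp model with the rejection rule and standard rates, (1) holds for all $M$, $i$ and $t$ when $G$ is a tree or a complete graph $K_n$. On the ring $C_n$, the two distributions in (1) are within total variation distance $2^{-(n-1)/2}$.*

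Under rejection a node never accepts a stamp twice, so stored packets have travelled along paths. We find their hopcounts with an ordered list of possible ancestors. Similar devices are used for the multitype contact process [10] and the ancestral selection graph [11].

Start with the list $(i)$ and the label $\ell(i)=0$, and read the events backward from time $t$. A ring $x\to y$ *acts* if $y$ is listed and $x$ is either unlisted or behind $y$. In that case, move or insert $x$ immediately behind $y$, and set $\ell(x)=\ell(y)+1$. Stop at the first birth read while $n_0$ is listed. In the timestamp model, regard each source ring as immediately preceded by a birth.

**Lemma 3.** *If the reading stops in $[0,t]$, then $h_i(t)=\ell(n_0)$. Otherwise $h_i(t)=\infty$.*

**Proof.** After reading $(s,t]$, let the *leader* $z$ be the first listed vertex whose stamp at time $s$ is greatest among the listed vertices. With $h_{n_0}=0$, we claim that

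$$h_i(t)=h_z(s)+\ell(z). \tag{4}$$

This holds at $s=t$. Births with $n_0$ unlisted, and rings into unlisted nodes, change nothing in (4). Consider a ring $x\to y$ with $y$ listed.

If $x$ is ahead of $y$, then either no packet changes, or the stamp of $y$ is at most that of $x$ both before and after the ring. In the latter case $y$ leads at neither time. So (4) is preserved.

Otherwise the ring acts. After the ring, the stamp of $y$ is at least that of $x$, so an entry of $x$ behind $y$ cannot lead and may be deleted. Node $y$ then holds the fresher of the two earlier packets, keeping its own on a tie and adding a hop if it takes that of $x$. The adjacent entries $y,x$, with labels $\ell(y),\ell(y)+1$, make exactly this choice. So (4) is again preserved.

At a birth, a listed source is the leader. If the source is still unlisted at time $0$, every listed node is empty. ∎

**Proof of Theorem 2(a).** Memorylessness gives $\mathbb P[H=2]=\frac23\cdot\frac12=\frac13$. Once the source is listed, the list is in one of three states.

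| State | List | $\ell(n_0)$ | Transitions |
|---|---|---|---|
| $A$ | $(1,n_0)$ or $(1,n_0,2)$ | 1 | to $B$ at rate $1$ |
| $B$ | $(1,2,n_0)$ | 1 | to $A$ and to $C$, each at rate $1/2$ |
| $C$ | $(1,2,n_0)$ | 2 | to $A$ at rate $1/2$ |

The first of these states visited is $C$ with probability $1/3$, and $A$ otherwise. In each state the reading stops at rate $\nu=\lambda_e$. As $t\to\infty$, the probability of reaching time $0$ vanishes. Without that cutoff, the probabilities $a,b,c$ of stopping in $C$, starting from $A,B,C$, satisfy

$$
(1+\nu)a=b,\qquad (1+\nu)b=\frac{a+c}{2},\qquad \Big(\frac12+\nu\Big)c=\frac a2+\nu.
$$

Thus $a=1/((1+\nu)(3+2\nu))$ and $c=(2(1+\nu)^2-1)a$. The required limit is $(2a+c)/3$, which has the stated value. For $\lambda_e=1$ it is $3/10$. ∎

We now turn to timestamps, using the two-sided clocks and the coupling from the proof of Theorem 1(a). Build the list from node-to-node rings only. After reading $[t-r,t]$, let $L(r)$ be its length and $\ell_r$ its labels. The joining times solve (3), so node $x$ joins at $r=d(x)$, along a tight edge.

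The proof of (4) applies to any starting configuration. Hence $\ell_r(x)$ is the number of hops with which a single packet first reaches $i$, if it is placed at $x$ just before time $t-r$ in an empty network with a silent source.

Build also a *second list*, in which rings from already listed senders are ignored. It has the same members as the first, and the label of $x$ in it is $H(i,x)$.

The first source ring read whose receiver is listed occurs at $r=T$. If that receiver is $X$, put $\widehat H=1+\ell_T(X)$, and note that $H=1+H(i,X)$. By Lemma 3, $h_i(t)$ equals $\widehat H$ if $T\le t$, and $\infty$ otherwise. The law of $(T,\widehat H,H)$ does not depend on $t$.

Let $N_m(r)$ count the listed nodes with label $m$. Given the node-to-node clocks, the source rings each node independently at rate $1/n$, so

$$
\mathbb P[\widehat H=m+1,\ T\in dr]
=\frac1n\,\mathbb E\Big[N_m(r)\exp\Big(-\frac1n\int_0^rL(s)\,ds\Big)\Big]\,dr. \tag{5}
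$$

The same formula holds for $H$, with labels counted in the second list.

**Proof of Theorem 2(b).** The only path of $G$ with three edges ending at $1$ is $4,3,2,1$. Put $F_r=\{\ell_r(4)=3\}$ and $F^*=\{H(1,4)=3\}$, and let

$$
Z_r=\exp\Big(\frac14\sum_{x=2}^4\min\{r,d(x)\}\Big)\ \uparrow\ Z=\exp\Big(\frac14\sum_{x=2}^4 d(x)\Big).
$$

The densities (5) for $\widehat H=4$ and $H=4$ are $\frac14e^{-r}$ times, respectively,

$$\mathbb E[Z_r;F_r]\qquad\text{and}\qquad \mathbb E[Z_r;F^*,\ d(4)\le r]. \tag{6}$$

We show that these two quantities have different limits.

The first of nodes $2,3$ joins after an $\operatorname{Exp}(5/6)$ wait, which is counted three times in $\sum_x d(x)$. Node $4$ joins after node $3$ with an independent $\operatorname{Exp}(1)$ delay, counted once. These waits contribute the factor $10\cdot\frac43$ to $\mathbb EZ$. There are two cases for the remaining wait, independently of those two.

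- With probability $3/5$, node $2$ is first. Node $3$ follows after an $\operatorname{Exp}(2/3)$ wait, counted twice and contributing the factor $4$. Independently of that wait, it joins through node $2$ with probability $1/2$, which gives the event $F^*$.
- With probability $2/5$, node $3$ is first. Node $2$ follows after an $\operatorname{Exp}(1)$ wait, counted once and contributing $4/3$.

Therefore

$$
\mathbb EZ=\frac{40}{3}\Big(\frac35\cdot4+\frac25\cdot\frac43\Big)=\frac{352}{9},
\qquad
\mathbb E[Z;F^*]=\frac{40}{3}\cdot\frac3{10}\cdot4=16.
$$

By monotone convergence, the second quantity in (6) tends to $16$.

A single packet started at $4$, with no deadline, first reaches $1$ along $4,3,2,1$ with probability $\frac12\cdot\frac35=\frac3{10}$. Let $F'_r\subseteq F_r$ be the event that the packet started at time $t-r$ does so before $t-r/2$. Then $\mathbb P[F'_r]\to3/10$ and $\mathbb P[F_r\setminus F'_r]\to0$. Also, $F'_r$ is independent of $Z_{r/2}$, since they depend on disjoint time intervals. As $Z$ is integrable,

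$$
0\le \mathbb E[Z_r;F_r]-\mathbb E[Z_{r/2}]\,\mathbb P[F'_r]
\le \mathbb E[Z-Z_{r/2}]+\mathbb E[Z;F_r\setminus F'_r]\longrightarrow0.
$$

So the first quantity in (6) tends to $\frac3{10}\mathbb EZ=\frac{176}{15}<16$. It follows that $\mathbb P[h_1(t)=4]-\mathbb P[H=4,\,T\le t]$ is eventually strictly decreasing in $t$, and hence eventually nonzero. ∎

**Proof of Theorem 3.** Let $U=\{v\ne n_0:d(v)<T\}$. Both $\widehat H-1$ and $H-1$ are lengths of paths between $X$ and $i$ inside $U$. They agree if $U$ spans no cycle, which settles trees.

On $C_n$, a listed arc of $j<n$ nodes grows at rate $1$ and is hit by the source at rate $j/n$. Since $1+x\ge2^x$ on $[0,1]$,

$$
\mathbb P[\widehat H\ne H]\le\mathbb P[|U|=n]=\prod_{j=1}^{n-1}\Big(1+\frac jn\Big)^{-1}\le2^{-(n-1)/2}.
$$

Running the same chain for both hopcounts gives the total variation bound.

On $K_n$, number the list positions from $0$, and place the unlisted nodes after the listed ones in a fixed order. The sender and receiver positions $(q,p)$ of successive rings are independent uniform pairs of distinct positions, independent of the ring times. With $L$ the current length, a ring acts exactly when $p<b:=\min\{q,L\}$. It lengthens the list if also $q\ge L$.

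Condition on the ring times, on every $q$, and on which rings act. This fixes $L(\cdot)$, and leaves the values $p$ of the acting rings independent, each uniform on its range $\{0,\dots,b-1\}$.

An acting ring affects only positions $1\le j\le b$. If $p\ge j$, position $j$ keeps its label. If $p<j$, it takes the old label of position $j-1$, plus one when $p=j-1$. Given $p<j$, this last event has probability $1/j$, independently of the old labels. By induction, the label in each occupied position $j$ has the law $\pi_j$ of a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1j$, where $\pi_0$ is concentrated at $0$. (This is the familiar depth law for random recursive trees [12].) Hence

$$\mathbb E[N_m(r)\mid L(\cdot)]=\sum_{j<L(r)}\pi_j(m).$$

The same induction applies to the second list, where a ring acts exactly when $p<L\le q$. The two lists have the same length process. By (5), $(T,\widehat H)$ and $(T,H)$ therefore have the same law, which gives (2). ∎

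## V. Remarks

The proof of Theorem 1(a) identifies the whole route of the stored packet with the geodesic, and its departure time from the source with $t-T$. Stamps do not depend on the tie rule, so it also reproves the age identity of [3] for the networks considered here. Since the route is a path, a stored log has at most $n$ entries.

Under the rejection rule with $0<\lambda_e<\infty$, Lemma 3 describes the hopcount exactly, but we have not bounded the error in (1) on large networks. It would be interesting to know whether that error tends to zero on $K_n$ and $C_n$. We make no claim about the asymptotic misinformation estimates in [1, Section IV].
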